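# Efficient Batch versus Transductive Online Learning: Minimal Assumptions and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a class that can be learned in polynomial time from i.i.d. data can also be learned online in polynomial time when the unlabeled instances are announced in advance. Kakade and Kalai (2005) proved this for proper agnostic learners and left the realizable and improper cases open. We resolve both.

In the realizable case the answer is negative, assuming only one-way functions. We construct a class that is efficiently learnable under every distribution, both properly and from statistical queries, although no efficient learner does much better than guessing on the fixed sequence $0,1,2,\dots$. One-way functions are necessary for any separation with efficiently samplable hard sequences.

For improper agnostic learners the answer is positive, and we determine the optimal regret of a black-box conversion. A batch excess error of $\sqrt{d/m}$ becomes a regret of $\Theta(d^{1/3}T^{2/3})$, so the $\sqrt{dT}$ rate available for proper learners is unattainable.

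## 1 Introduction

We compare two models of binary classification. A batch learner receives an i.i.d. labeled sample and outputs a classifier. An online learner predicts the labels of an arbitrary sequence, one at a time. An efficient online learner yields an efficient batch learner, but Blum [3] showed that the converse fails if one-way functions exist. Bun [5] extended this separation to batch learners with approximate differential privacy. In these constructions, each instance contains a key to the labels of the instances presented before it. The difficulty therefore disappears in the *transductive* online model [2], where all instances are visible from the start.

Kakade and Kalai [19] asked whether this is a general phenomenon. They converted any efficient *proper agnostic* learner for a class of VC dimension $d$ into an efficient transductive learner with regret $O(T^{3/4}\sqrt{d\log T})$. They left three questions: whether the regret can be made optimal, whether the equivalence holds in the realizable case, and whether properness can be dropped.

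Cesa-Bianchi and Shamir [7] answered the first question, obtaining regret $O(\sqrt{dT})$ from an exact empirical risk minimizer. More recently, Attias et al. [1] and Wu [28] studied the oracle complexity of transductive learning. Lower bounds on oracle calls do not constrain an algorithm that knows the class. Our focus is on the two remaining questions.

**Problem Setup.** Let $\mathcal F=\mathcal F_n$ be a class of $\{\pm1\}$-valued functions on $n$-bit instances.

**Definition 1 (Batch learning).** An *agnostic learner with rate* $\varepsilon(\cdot)$ maps $m$ i.i.d. examples from any distribution to a classifier $h$ with
$$\mathbb E[\mathrm{err}(h)]\le \min_{f\in\mathcal F}\mathrm{err}(f)+\varepsilon(m).$$
A *PAC learner* has to satisfy this only when the minimum is zero. A learner is *proper* if $h\in\mathcal F$. It is *efficient* if training and evaluation take time $\mathrm{poly}(n,m)$ and $\varepsilon(m)\le \mathrm{poly}(n)\,m^{-\Omega(1)}$.

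**Definition 2 (Transductive online learning).** An adversary fixes examples $(x_i,y_i)_{i\le T}$ and an order on their indices. The learner receives $x_1,\dots,x_T$. In each round it is told the next index $i$, predicts a label, and observes $y_i$. Its *regret* is its expected number of mistakes minus the number made by the best $f\in\mathcal F$. The sequence is *realizable* if some $f\in\mathcal F$ makes no mistakes. A learner is *efficient* if it runs in time $\mathrm{poly}(n,T)$ and has regret at most $\mathrm{poly}(n)\,T^{1-\Omega(1)}$.

Our lower bounds hold even if the order is announced too.

**Contributions.** In Section 2 we separate the two models in the realizable case, assuming only one-way functions, and prove a converse for samplable sequences. The separation persists for batch learners that are proper, tolerate random classification noise, or satisfy pure differential privacy. In Section 3 we convert any improper agnostic learner into a transductive one. For every regular rate $\varepsilon$, we show that the optimal black-box regret is, up to constants, the solution of $m=T\varepsilon(m)$.

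## 2 Realizable Learning

The instance space is $\{0,\dots,N-1\}$ with $N=2^n$. Instances carry no secrets, so all keys have to be stored in the labels.

We start with a pseudorandom sequence and force a small fraction of its labels to be negative. The pattern of forced labels in each block of indices encodes a key to everything *before* that block. Any large set of positive examples from a block reveals this key, which is enough for batch learning. An online learner only ever recovers keys to its own past.

**Blocks.** A *dyadic interval* has the form $[j2^l,(j+1)2^l)$. These intervals form a binary tree. For $1\le a<N$, the *block* $B_a$ is the largest dyadic interval starting at $a$. The blocks are exactly the right children in the tree, which gives two facts:

- **(B1)** Each index $t$ lies in at most $n$ blocks $B_a$, all with $a\le t$.
- **(B2)** For each $b$, the set $\{t:t>b\}$ is a union of at most $n$ blocks $B_a$, all with $a>b$.

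**Keys.** We use the tree construction of Goldreich et al. [12], as Blum [3] did, with keys for ranges as in [22].

**Assumption 1.** One-way functions exist. Equivalently [15], there is a pseudorandom generator $\mathsf{PRG}:\{0,1\}^n\to\{0,1\}^{2n}$.

A *key* $\kappa$ *of length* $b<N$ assigns an $n$-bit seed to each maximal dyadic subinterval of $[0,b)$. There is at most one such interval of each size. We record $\kappa$ as $n^2$ bits, with zeros for the absent sizes.

If an interval has seed $s$, its two children receive the two halves of $\mathsf{PRG}(s)$. In this way $\kappa$ determines a key $\kappa|_a$ of each length $a\le b$. For $t<b$, it also determines a sign $u(t)$, given by the first bit of the seed of $\{t\}$.

**Holes.** Fix an integer $c\ge1$ and let $n$ be large. Let $\mathbb F$ be a field whose size $q$ is a power of two, and put $r=q^4$. Proposition 4 gives an explicit extractor
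$$\mathsf{Ext}:\{0,1\}^n\times[D]\to\mathbb F^2$$
for min-entropy $\log_2 r$, with error $1/(4n^2)$ and $D\le n^C$. The constant $C$ is absolute, so we may take $q$ to be the least power of two that is at least $2n^{C+c+1}$. The *holes* of an index $t$ are
$$H(t)=\{\mathsf{Ext}(t,j):j\in[D]\}.$$

**Concepts.** Given a key $\kappa$ of length $b$ and a shift $\beta\in\mathbb F$, define for $1\le a\le b$
$$P_a(z)=\beta+\sum_{i=1}^{n^2}(\kappa|_a)_i\,z^i,\qquad \Gamma_a=\{(z,P_a(z)):z\in\mathbb F\}.$$
An index $t$ is *clear* if $H(t)\cap\Gamma_a=\emptyset$ for every $a\le b$ with $t\in B_a$. A tuple $(b,\kappa,\beta,E)$ is *valid* if $E\subseteq[b,N)$ consists of clear indices and $|E\cap B_a|<r$ for every $a>b$. It defines the concept
$$f(t)=+1\iff \big(t<b,\ t\text{ is clear, and }u(t)=+1\big)\ \text{ or }\ t\in E. \tag{1}$$

Let $\mathcal F_n$ consist of these concepts. By (B2), $|E|\le nr$. Hence each concept has a description of polynomial length and can be evaluated in polynomial time. The sets $E$ are needed only for proper learning.

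**Algorithm 1 (Finding a consistent concept).** Let $S$ be the set of positive indices in the sample.

1. Let $a$ be the largest index with $|S\cap B_a|\ge r$. If there is none, return $(0,\emptyset,0,S)$.
2. Compute $U=\mathbb F^2\setminus\bigcup_{t\in S\cap B_a}H(t)$.
3. List all polynomials of degree at most $n^2$ whose graphs lie in $U$.
4. For each polynomial that encodes a shift $\beta'$ and a key $\kappa'$ of length $a$, form $(a,\kappa',\beta',S\cap[a,N))$. Return one of these tuples that is valid and agrees with the sample.

Step 2 is Valiant's elimination rule for conjunctions [27]. Hiding the graph of a polynomial among spurious points is the idea behind the fuzzy vault of Juels and Sudan [18]. The proofs for this section are in Appendix B.3.

**Theorem 1.** *For every $c\ge1$, the class $\mathcal F_n$ has the following properties.*

1. *Algorithm 1 runs in polynomial time and finds a consistent concept for every realizable sample. Hence $\mathcal F_n$ has an efficient proper PAC learner.*
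2. *Under every distribution, $\mathcal F_n$ can be learned to error $\eta$ in time $\mathrm{poly}(n,1/\eta)$ from statistical queries of tolerance $1/\mathrm{poly}(n,1/\eta)$.*
3. *Suppose Assumption 1 holds. Draw $f$ by taking $b=N-1$, $E=\emptyset$, and independent uniform seeds and shift. For every polynomial $T=T(n)$, every polynomial-time learner, and all large $n$, the expected number of mistakes on $(0,f(0)),\dots,(T-1,f(T-1))$, in this order, is at least*
$$\big(\tfrac12-n^{-c}\big)T.$$

Claims 1 and 3 answer the realizable question of [19] in the negative.

**Remark 1.** A statistical query returns the probability of an efficiently computable event, up to the given tolerance. Such queries can be simulated under random classification noise [21] and under pure, even local, differential privacy [20]. By claim 2, neither property of an efficient batch learner implies efficient online learning, transductive or otherwise.

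The hard sequences in Theorem 1 can be sampled in polynomial time. For separations of this kind, Assumption 1 cannot be weakened.

**Proposition 1.** *Let $(\mathcal G_n)$ be any classes, and let $T(n)\ge5\log_2|\mathcal G_n|$ be a polynomial. Suppose a polynomial-time sampler outputs realizable sequences of length $T(n)$ on which every polynomial-time transductive learner makes at least $T(n)/4$ expected mistakes for all large $n$, even when told the order. Then one-way functions exist.*

## 3 Improper Agnostic Learning

A proper agnostic learner can be used to compute the best correlation of $\mathcal F$ with a labeling, and the forecaster of [7] is built from this quantity. An improper learner gives only an upper bound on it. We first show that any upper bound suffices.

Fix $x_1,\dots,x_T$ and write $\langle f,z\rangle=\sum_i f(x_i)z_i$. A *certificate* is a function $V:\{\pm1\}^T\to\mathbb R$ such that
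$$V(z)\ge\max_{f\in\mathcal F}\langle f,z\rangle\qquad\text{for all }z.$$
Extend $V$ to $\{-1,0,1\}^T$ by averaging over independent uniform signs in the zero coordinates. The inequality continues to hold, and $V(0)$ is the expected value of the certificate on pure noise.

**Oracle Learner.** Let $e_i$ denote the $i$-th coordinate vector. The learner keeps a vector $z$ of surrogate labels, initially zero.

**Algorithm 2 (Prediction from a certificate).** In the round with index $i$:

1. Obtain an estimate $\hat g_i$ of $g_i=\frac12\big(V(z+e_i)-V(z-e_i)\big)$.
2. Let $p_i$ be $\hat g_i$ clipped to $[-1,1]$, and predict a random sign with mean $p_i$.
3. Observe $y_i$. Set $z_i=y_i$ if $|\hat g_i|\le1$, and $z_i=-\mathrm{sign}(\hat g_i)$ otherwise.

Step 1 is the rule of Cover [8], also used in [7], which requires $|g_i|\le1$. Step 3 removes that requirement. It is a binary form of the reduction from constrained to unconstrained online learning of Cutkosky and Orabona [9].

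**Proposition 2.** *After any number of rounds, the regret of Algorithm 2 is at most $\frac12V(0)+\frac12\sum_i\mathbb E|\hat g_i-g_i|$.*

**Practical Learner.** Let $\mathcal A$ be an agnostic learner with rate $\varepsilon$. Given $z\in\{\pm1\}^T$, train $\mathcal A$ on $m$ examples drawn uniformly with replacement from $(x_i,z_i)_{i\le T}$, and call its output $h_z$. We use
$$V(z)=\mathbb E\langle h_z,z\rangle+2T\varepsilon(m). \tag{2}$$
Running a learner on a subsample to tell structured labels from noise is the method of Daniely et al. [10]; see also [23, 26], and [11] for the leave-one-out setting. We estimate each of the two values in step 1 by averaging $T^4$ independent runs.

A *black-box conversion* is a transductive learner whose only access to $\mathcal F$ is through calls to $\mathcal A$. It may submit arbitrary samples, read the returned classifiers in full, and use unlimited computation.

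**Assumption 2 (Regular rate).** The function $\varepsilon:(0,\infty)\to(0,\infty)$ is continuous and nonincreasing, and $\sqrt m\,\varepsilon(m)$ is nondecreasing.

Let $m_\star$ be the unique solution of $m=T\varepsilon(m)$. The proofs for this section are in Appendix B.4.

**Theorem 2.** *Let $T\ge2$, and let $\varepsilon$ satisfy Assumption 2.*

1. *For every agnostic learner with rate $\varepsilon$, Algorithm 2 with certificate (2) and $m=\lceil m_\star\rceil$ makes $2T^5$ calls and has regret at most $\frac32m_\star+1$. In particular, an efficient agnostic learner, proper or not, yields an efficient transductive learner.*
2. *Let $Q\ge1$, and suppose that $\varepsilon(T)\le1$ and $\varepsilon(1)^2\ge2\ln(QT)$. For every black-box conversion making at most $Q$ calls, there are a class, an agnostic learner with rate $400\varepsilon$, and a sequence on which the regret is at least $\frac12m_\star-1$.*

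**Corollary 1.** *For batch rates of order $\sqrt{d/m}$, and budgets $Q\ge2T^5$ with $2\ln(QT)\le d\le T$, the optimal regret of a black-box conversion is $\Theta(d^{1/3}T^{2/3})$.*

Thus properness can be dropped from the theorem of [19], but not from the rate of [7], even with a number of calls exponential in $d$.

**Remark 2.** The lower bound exploits memorization. An improper learner can meet its guarantee by returning a table of the labels it has seen, whenever that table is nearly as accurate as the best concept. We construct a learner that, with high probability, does so on every sample the conversion submits.

## 4 Conclusion

Knowing the instances in advance closes the computational gap between batch and online learning in the agnostic setting, with a larger regret exponent for improper learners. In the realizable setting the gap remains, even on a fixed sequence and for statistical query learners.

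Our optimality statements have two limits. Proposition 1 covers only samplable hard sequences. The lower bound of Theorem 2 covers only black-box conversions, and we do not know whether it holds for all polynomial-time learners under a standard assumption.

Appendix A treats the variant in which instances may repeat an unannounced number of times. Appendix B contains the proofs.

## References

1. I. Attias, S. Hanneke, A. Ramaswami. Tradeoffs between mistakes and ERM oracle calls in online and transductive online learning. arXiv:2506.00135, 2025.
2. S. Ben-David, E. Kushilevitz, Y. Mansour. Online learning versus offline learning. *Machine Learning*, 1997.
3. A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM J. Comput.*, 1994.
4. A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Occam's razor. *Inf. Process. Lett.*, 1987.
5. M. Bun. A computational separation between private learning and online learning. *NeurIPS*, 2020.
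6. N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.
7. N. Cesa-Bianchi, O. Shamir. Efficient transductive online learning via randomized rounding. arXiv:1106.2429.
8. T. Cover. Behavior of sequential predictors of binary sequences. *Fourth Prague Conference on Information Theory*, 1965.
9. A. Cutkosky, F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*, 2018.
10. A. Daniely, N. Linial, S. Shalev-Shwartz. From average case complexity to improper learning complexity. *STOC*, 2014.
11. S. Dughmi, Y. Kalayci, G. York. Is transductive learning equivalent to PAC learning? *ALT*, 2025.
12. O. Goldreich, S. Goldwasser, S. Micali. How to construct random functions. *J. ACM*, 1986.
13. V. Guruswami, M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Inf. Theory*, 1999.
14. V. Guruswami, C. Umans, S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 2009.
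15. J. Håstad, R. Impagliazzo, L. Levin, M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 1999.
16. R. Impagliazzo, L. Levin. No better ways to generate hard NP instances than picking uniformly at random. *FOCS*, 1990.
17. R. Impagliazzo, M. Luby. One-way functions are essential for complexity based cryptography. *FOCS*, 1989.
18. A. Juels, M. Sudan. A fuzzy vault scheme. *Des. Codes Cryptogr.*, 2006.
19. S. Kakade, A. Kalai. From batch to transductive online learning. *NIPS*, 2005.
20. S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, A. Smith. What can we learn privately? *SIAM J. Comput.*, 2011.
21. M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 1998.
22. A. Kiayias, S. Papadopoulos, N. Triandopoulos, T. Zacharias. Delegatable pseudorandom functions and applications. *CCS*, 2013.
23. P. Kothari, R. Livni. Agnostic learning by refuting. *ITCS*, 2018.
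24. S. Montgomery-Smith. The distribution of Rademacher sums. *Proc. AMS*, 1990.
25. M. Sudan. Decoding of Reed Solomon codes beyond the error-correction bound. *J. Complexity*, 1997.
26. S. Vadhan. On learning vs. refutation. *COLT*, 2017.
27. L. Valiant. A theory of the learnable. *Commun. ACM*, 1984.
28. C. Wu. The complexity of oracle-efficient realizable transductive learning. arXiv:2611.28757, 2026.

# Appendix

## A Unannounced Repetitions

Suppose the learner is given only a set $\Sigma$ of at most $T$ instances, and the adversary presents any sequence of $T$ examples with instances in $\Sigma$. The positive answer of Section 3 survives, with a weaker rate.

**Proposition 3.** *Let $R=\frac32m_\star+1\le T$. In this model, regret $O(R^{1/3}T^{2/3})$ is attainable with polynomial overhead.*

*Proof.* Put $J=\lceil(T/R)^{2/3}\rceil$. Run $J$ copies of Algorithm 2 on $\Sigma$, and give the $j$-th occurrence of each instance to copy $j$. Since Proposition 2 holds after any number of rounds, each copy has regret at most $R$.

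At most $T/J$ instances occur more than $J$ times. For each of them, predict the remaining $T_x$ labels by exponential weights over the two constants, with regret $O(\sqrt{T_x})$ [6]. By Cauchy–Schwarz, the total regret is at most $JR+O(T/\sqrt J)$. ∎

## B Proofs

### B.1 Auxiliary Results

**Proposition 4 (Extractors [14]).** *For $k\le n$ and $\delta>0$, there is a polynomial-time map $\mathsf{Ext}:\{0,1\}^n\times\{0,1\}^s\to\{0,1\}^{\lfloor k/2\rfloor}$, with $s=O(\log(n/\delta))$, such that the following holds. If $X$ has all point masses at most $2^{-k}$ and $J$ is uniform and independent of $X$, then $\mathsf{Ext}(X,J)$ is within total variation distance $\delta$ of uniform.*

**Proposition 5 (Polynomial reconstruction [25, 13]).** *Given $U\subseteq\mathbb F^2$ and $\Delta\ge1$, one can list in time $\mathrm{poly}(|\mathbb F|,\Delta)$ all polynomials of degree at most $\Delta$ whose graphs contain more than $\sqrt{\Delta|U|}$ points of $U$.*

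**Proposition 6 (Distributional inversion [17]).** *Suppose one-way functions do not exist. Let $(\phi_n)$ be a polynomial-time family of functions on $\mathrm{poly}(n)$ bits, let $Z$ be uniform, and let $\delta>0$. There is a randomized polynomial-time $I$ such that $(Z,\phi_n(Z))$ and $(I(1^n,\phi_n(Z)),\phi_n(Z))$ are within total variation distance $\delta$ for infinitely many $n$.*

### B.2 Supporting Lemmas

**Lemma 1 (Key recovery).** *Let $f$ have the valid tuple $(b,\kappa,\beta,E)$. Let $\lambda$ be a distribution on $B_a\cap f^{-1}(+1)$ with all point masses at most $1/r$. For $\omega\in\mathbb F^2$, put $p(\omega)=\lambda\{t:\omega\in H(t)\}$. Then $a\le b$ and $p$ vanishes on $\Gamma_a$. Moreover, given any set $U$ with*
$$\Gamma_a\subseteq U\subseteq\{\omega:p(\omega)<1/(2q^2)\},$$
*all polynomials of degree at most $n^2$ with graphs in $U$, including $P_a$, can be listed in time $\mathrm{poly}(n)$.*

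*Proof.* The block $B_a$ contains at least $r$ positive indices. If $a>b$, they would all lie in $E$, contradicting validity. So $a\le b$. All positive indices are clear, hence $p=0$ on $\Gamma_a$.

Let $t\sim\lambda$ and let $J$ be uniform. Then $\mathbb P(\mathsf{Ext}(t,J)=\omega)\le p(\omega)$. Each $\omega\in U$ thus falls short of its uniform probability by at least $1/(2q^2)$. The extractor property gives $|U|/(2q^2)\le1/(4n^2)$. Hence $\sqrt{n^2|U|}\le q/\sqrt2<q$. Since a graph has $q$ points, Proposition 5 applies. ∎

For a distribution of $(X,Y)$ on $[T]\times\{\pm1\}$, write
$$\pi_x=\mathbb P(X=x),\qquad \mu_x=\mathbb E[Y\mathbf 1\{X=x\}].$$
Then $\mathrm{err}(h)=\frac12(1-\langle h,\mu\rangle)$. The *majority table* of a sample assigns to each $x$ its most frequent label. Ties, including those at unseen points, are broken by fair coins.

**Lemma 2 (Value of memorization).** *Let $h$ be the majority table of $k$ i.i.d. examples. Put $G_x=\mu_x\mathbb E[h(x)]$ and $\sigma_x=\max\{1/k,\sqrt{\pi_x/k}\}$. Then*

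(a) $G_x\ge|\mu_x|-2\sqrt{\pi_x/k}$;

(b) $G_x\ge\frac1{50}\min\{|\mu_x|,\ \mu_x^2/\sigma_x\}$.

*Proof.* We may assume $\mu_x>0$.

(a) Let $\hat\mu_x$ be the empirical version of $\mu_x$. If $h(x)=-1$, then $|\hat\mu_x-\mu_x|\ge\mu_x$. Therefore
$$\mu_x-G_x=2\mu_x\mathbb P(h(x)=-1)\le2\,\mathbb E|\hat\mu_x-\mu_x|\le2\sqrt{\pi_x/k}.$$

(b) Let $A_M(\theta)$ be the expected majority of $M$ independent signs with mean $\theta\ge0$. It is nondecreasing in $\theta$ and vanishes at zero. For $M=2j+1$ and $\theta^2\le1/M$,
$$A_M'(\theta)=M\binom{2j}{j}4^{-j}(1-\theta^2)^j\ge M\cdot\frac1{\sqrt{2M}}\cdot\frac12 .$$
For even $M\ge2$ we have $A_M=A_{M-1}$. Hence $A_M(\theta)\ge\frac14\min\{1,\theta\sqrt M\}$ for all $M$.

Now take $\theta=\mu_x/\pi_x$ and $M\sim\mathrm{Bin}(k,\pi_x)$, so that $G_x=\mu_x\mathbb E[A_M(\theta)]$. By the Paley–Zygmund inequality,
$$\mathbb P(M>k\pi_x/2)\ge\tfrac18\min\{1,k\pi_x\}.$$
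If $k\pi_x\le1$, this event implies $M\ge1$, so $G_x\ge k\mu_x^2/32=\mu_x^2/(32\sigma_x)$. If $k\pi_x>1$, then $\theta\sqrt{k\pi_x}=\mu_x/\sigma_x$, so $G_x\ge\mu_x\min\{1,\mu_x/\sigma_x\}/(32\sqrt2)$. ∎

### B.3 Proofs for Section 2

**Proof of Theorem 1.**

*Claim 1.* Let the sample be labeled by $f$, with tuple $(b,\kappa,\beta,E)$. By (B1), step 1 inspects at most $n|S|$ blocks. If none qualifies, then $(0,\emptyset,0,S)$ is valid and consistent.

Otherwise, apply Lemma 1 to the uniform distribution on $S\cap B_a$. The set in step 2 is $\{\omega:p(\omega)=0\}$. So $a\le b$, step 3 takes polynomial time, and step 4 examines the tuple $(a,\kappa|_a,\beta,S\cap[a,N))$.

This tuple has the same graphs $\Gamma_{a'}$ as $f$ for all $a'\le a$, so every element of $S$ is clear for it. By the maximality of $a$, each block starting after $a$ contains fewer than $r$ elements of $S$. The tuple is therefore valid.

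By (B1), its concept equals $f$ on $[0,a)$. On $[a,N)$ it is positive exactly on $S$. So it agrees with the sample, and step 4 succeeds. Since $\log|\mathcal F_n|\le\mathrm{poly}(n)$, Occam's razor [4] gives an efficient proper PAC learner.

*Claim 2.* Let $\nu(A)$ be the probability of drawing a positive example in $A$, and put $\tau=\eta/(6n)$.

We use the following search with a threshold $\theta$. Descend the dyadic tree, estimating masses to within $\theta/4$. Keep and expand an interval when its estimate is at least $3\theta/4$. This finds every dyadic interval of mass at least $\theta$, and only intervals of mass at least $\theta/2$. It takes $O(n/\theta)$ queries.

First search $\nu$ with $\theta=\tau/r$, and let $E_0$ be the set of single indices found. These are all positive. The measure $\nu'(A)=\nu(A\setminus E_0)$ has point masses below $\tau/r$.

Next search $\nu'$ with $\theta=2\tau$. Let $a$ be the largest index for which $B_a$ is found, and set $a=0$ if no block is found. By (B2),
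$$\nu'([a,N))\le\tau/r+2n\tau\le\eta/2. \tag{3}$$
If $a=0$, output the classifier that is positive exactly on $E_0$. Its error is bounded by (3).

Otherwise $\nu'(B_a)\ge\tau$, so Lemma 1 applies to $\nu'$ conditioned on $B_a$. For each $\omega\in\mathbb F^2$, estimate
$$\nu'\{t\in B_a:\omega\in H(t)\}=\nu'(B_a)\,p(\omega)$$
to within $\tau/(5q^2)$. Let $U$ contain those $\omega$ whose estimate is at most $\tau/(5q^2)$. Then $\Gamma_a\subseteq U$, and $p\le2/(5q^2)$ on $U$. We therefore obtain a polynomially long list of candidates that contains $(\beta,\kappa|_a)$.

For each candidate, form the classifier that follows (1) on $[0,a)$ and, on $[a,N)$, is positive exactly on $E_0$. By (3), the true candidate has error at most $\eta/2$. Estimating all errors to within $\eta/4$ and taking the smallest gives error at most $\eta$.

*Claim 3.* For large $n$ we have $T<N/2$. Let $t$ be uniform on $\{0,\dots,T-1\}$, and consider the path from $[0,N/2)$ to $\{t\}$. The seed of $[0,N/2)$ is uniform, and $\kappa|_t$ consists of the seeds of the left siblings along this path.

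Going down the path, replace each application of $\mathsf{PRG}$ by a uniform string. Each replacement is computationally undetectable, because the seed being expanded is uniform and is used nowhere else. After at most $n$ replacements, $u(t)$ is a fair sign independent of $(t,\beta,\kappa|_t)$. Hence no polynomial-time algorithm predicts $u(t)$ from $(t,\beta,\kappa|_t)$ with non-negligible advantage.

By (B1) and (1), the labels $f(0),\dots,f(t-1)$ can be computed in polynomial time from $(t,\beta,\kappa|_t)$. The instances are fixed, so this simulates the learner's entire view. Its prediction $\hat y_t$ therefore satisfies
$$\mathbb P(\hat y_t\ne u(t))\ge\tfrac12-\mathrm{negl}(n).$$

Finally, $f(t)=u(t)$ whenever $t$ is clear. For fixed $t$ and $\kappa$, a given hole lies on a given graph $\Gamma_a$ for exactly one value of $\beta$. So $t$ fails to be clear with probability at most $nD/q\le n^{-c}/2$. For large $n$, this gives $\mathbb P(\hat y_t\ne f(t))\ge\frac12-n^{-c}$. ∎

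**Proof of Proposition 1.** The argument is an instance of the extrapolation method of [16]. Index the examples in their order of presentation. Let $\phi_n$ map the sampler's coins and a uniform round $t$ to $(t,x_{1:T},y_{<t})$.

Suppose one-way functions do not exist, and take $I$ from Proposition 6 with $\delta=1/10$. In round $t$, the learner applies $I$ to its view, reruns the sampler on the returned coins, and predicts the resulting $t$-th label.

Let $p_t=\mathbb P(y_t=1\mid x_{1:T},y_{<t})$. With an exact inverter, the prediction would be a conditionally independent copy of $y_t$. The binary entropy of $p$ is at least $4p(1-p)$ bits. By the chain rule, the expected number of mistakes would be
$$\sum_t\mathbb E[2p_t(1-p_t)]\le\tfrac12\,\mathsf H(y_{1:T}\mid x_{1:T})\le\tfrac12\log_2|\mathcal G_n|\le T/10.$$
For infinitely many $n$, using $I$ adds at most $\delta T$. The total is below $T/4$, a contradiction. ∎

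### B.4 Proofs for Section 3

**Proof of Proposition 2.** In each round, every $s\in[-1,1]$ satisfies
$$y_i(s-p_i)\le z_i(s-\hat g_i). \tag{4}$$
If $|\hat g_i|\le1$, the two sides are equal. If $\hat g_i>1$, the left side is at most $1-s$ and the right side is $\hat g_i-s$. The case $\hat g_i<-1$ is symmetric.

Before the round, $V(z)$ is the average of $V(z+e_i)$ and $V(z-e_i)$. The round therefore increases $V$ by exactly $z_ig_i$. Summing (4) with $s=f(x_i)$ gives
$$\sum_i y_i(f(x_i)-p_i)\le\langle f,z\rangle-V(z)+V(0)+\sum_i|\hat g_i-g_i|.$$
Here $\langle f,z\rangle\le V(z)$, and the expectation of the left side is twice the regret against $f$. ∎

**Proof of Theorem 2.**

*Claim 1.* Applying Definition 1 to the uniform distribution on $(x_i,z_i)_{i\le T}$ shows that (2) is a certificate.

For uniform $z$, condition on the sampled indices. The label of each unsampled index is independent of $h_z$ and contributes zero in expectation. The sampled indices contribute at most $m$. Hence $V(0)\le m+2T\varepsilon(m)$.

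Each run returns a correlation in $[-T,T]$, so $\mathbb E|\hat g_i-g_i|\le T/\sqrt{T^4}=1/T$. By Proposition 2, the regret is at most
$$T\varepsilon(m)+\tfrac m2+\tfrac12\le\tfrac32m_\star+1.$$
An efficient learner has a rate $\mathrm{poly}(n)\,m^{-\alpha}$ with $0<\alpha\le\frac12$. For this rate, $m_\star\le\mathrm{poly}(n)\,T^{1/(1+\alpha)}$.

*Claim 2.* Put $d=\varepsilon(1)^2\ge1$ and $\gamma=\varepsilon(m_\star)=m_\star/T\le1$. By Assumption 2, $\varepsilon(m)\ge\sqrt{d/m}$ for $m\ge1$.

**Step 1: the instance.** Draw $y$ uniformly from $\{\pm1\}^T$. Given $y$, draw independent signs $f(x)$ with means $\gamma y_x$. The class is $\{f\}$, on the domain $[T]$, and the sequence is $(1,y_1),\dots,(T,y_T)$. For $v\in\mathbb R^T$, define
$$\Psi(v)=\min_{w\in\mathbb R^T}\Big\{\|v-w\|_1+\gamma\langle y,w\rangle+\sqrt d\,\|w\|_2\Big\}.$$
The minimum is attained because $\gamma\le1$. This is a shifted form of the functional that Montgomery-Smith [24] used for tails of Rademacher sums.

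Given $m\ge2$ examples, the learner $\mathcal A$ takes two disjoint groups of $k=\lfloor m/2\rfloor$ examples. From the first it computes $\hat\mu=\frac1k\sum_jY_je_{X_j}$. If $\langle f,\hat\mu\rangle>\Psi(\hat\mu)$, it returns $f$, and we say that it *reveals*. Otherwise it returns the majority table of the second group. For $m=1$ it returns a constant.

**Step 2: the regret is large.** Fix $y$ and any vector $v$, and let $w$ attain $\Psi(v)$. Since $\langle f,v-w\rangle\le\|v-w\|_1$, Hoeffding's inequality gives
$$\mathbb P\big(\langle f,v\rangle>\Psi(v)\mid y\big)\le\mathbb P\big(\langle f-\gamma y,w\rangle>\sqrt d\,\|w\|_2\mid y\big)\le\exp(-d/2).$$

Run the conversion with a dummy learner that never reveals. Given $y$, its queries are independent of $f$. By a union bound, the true run with the same coins differs from this one with probability at most $Q\exp(-d/2)\le1/T$.

In the dummy run each prediction is independent of the current label, so the expected number of mistakes is $T/2$. In the true run it is at least $T/2-1$. The concept $f$ makes $(1-\gamma)T/2$ mistakes on average. Hence some pair $(y,f)$ gives regret at least $\gamma T/2-1=m_\star/2-1$.

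**Step 3: reducing the batch guarantee to a bound on $\Psi$.** It remains to show that $\mathcal A$ has rate $400\varepsilon$ for every $(y,f)$ and every distribution. If $k<d$, then $m<3d$ and $400\varepsilon(m)\ge1$, so there is nothing to prove.

Assume $k\ge d$, and write $\rho=\varepsilon(k)\ge\sqrt{d/k}$. Use the notation of Lemma 2, and put $G=\sum_xG_x$ and $\xi=\hat\mu-\mu$. Adding $\xi$ to the minimizer for $\mu$ gives
$$\Psi(\hat\mu)\le\Psi(\mu)+\gamma\langle y,\xi\rangle+\sqrt d\,\|\xi\|_2.$$
So whenever $\mathcal A$ does not reveal,
$$\langle f,\mu\rangle\le\Psi(\mu)+Z,\qquad Z:=|\langle f-\gamma y,\xi\rangle|+\sqrt d\,\|\xi\|_2 .$$
Bounding second moments gives $\mathbb E Z\le(2+\sqrt d)/\sqrt k\le3\rho$.

When $\mathcal A$ reveals, its excess error is zero. The two groups are independent, so its expected excess error is at most
$$\tfrac12\big(\max\{\Psi(\mu)-G,\,0\}+3\rho\big). \tag{5}$$

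**Step 4: memorization nearly attains $\Psi(\mu)$.** Call $x$ *light* if $\pi_x\le1/d$. Set $v_x=\min\{|\mu_x|,4\sigma_x\}$ for light $x$, and $v_x=0$ otherwise. Put $W^2=\sum_xv_x^2/\sigma_x$.

Every light $x$ satisfies
$$G_x\ge|\mu_x|-v_x+\frac{v_x^2}{200\sigma_x}.$$
This follows from Lemma 2(a) if $|\mu_x|\ge4\sigma_x$, and from Lemma 2(b) otherwise.

Fewer than $d$ points are not light. By Lemma 2(a) and Cauchy–Schwarz, the sum of $|\mu_x|-G_x$ over them is at most $2\sqrt{d/k}\le2\rho$. Choosing $w_x=\mathrm{sign}(\mu_x)v_x$ in the definition of $\Psi(\mu)$ therefore gives
$$\Psi(\mu)-G\le2\rho+\sqrt d\,\|v\|_2+\gamma\|v\|_1-W^2/200. \tag{6}$$

Since $k\ge d$, light points have $\sigma_x\le1/\sqrt{dk}$. Hence
$$\sqrt d\,\|v\|_2\le(d/k)^{1/4}W\le\sqrt\rho\,W.$$

We bound $\gamma\|v\|_1$ in two cases. If $k\le m_\star$, then $\gamma\|v\|_1\le\gamma\le\rho$. If $k>m_\star$, Assumption 2 gives $\rho\ge\gamma\sqrt{m_\star/k}$. Using $m_\star=\gamma T$ and $\gamma\le1$,
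$$\gamma^2\sum_x\sigma_x\le\gamma^2\Big(\frac Tk+\sqrt{\frac Tk}\Big)\le2\gamma\sqrt{\frac{m_\star}k}\le2\rho .$$
By Cauchy–Schwarz, $\gamma\|v\|_1\le\sqrt{2\rho}\,W$ in this case.

In both cases, (6) yields
$$\Psi(\mu)-G\le3\rho+3\sqrt\rho\,W-W^2/200\le453\rho.$$
By (5), the excess error is at most $228\,\varepsilon(k)$. Since $k\ge m/3$, Assumption 2 bounds this by $228\sqrt3\,\varepsilon(m)\le400\,\varepsilon(m)$. ∎
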